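# Lower Bounds for the Identifiability of Hierarchical Latent Attribute Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical latent attribute model (HLAM) explains binary test responses by $K$ binary attributes that obey prerequisite relations. Gu and Xu (2023) gave three easily checked conditions under which a DINA-based HLAM is identifiable when its $Q$-matrix and hierarchy are unknown. The conditions are necessary when the hierarchy is empty, and we study how far a hierarchy allows them to be weakened. We construct models in which repeated columns of the $Q$-matrix let the same responses be explained with fewer attributes. This gives a lower bound on the test length under an arbitrary hierarchy. When one attribute is the only prerequisite of all the others, the shortest identifiable test has exactly $K+1+\lceil\log_2K\rceil$ items for almost all $K$. This is one item fewer than the three conditions require, whereas $K+2$ items suffice for a known $Q$-matrix. For the same hierarchy we find exactly how many repeated columns are always harmless, and we prove that deciding the identifiability of a complete $Q$-matrix is coNP-hard.

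## 1. Introduction

Cognitive diagnosis models describe an examinee by the skills, or attributes, that he or she has mastered. A binary $Q$-matrix records which attributes each item requires. In the DINA model (Junker and Sijtsma, 2001), an examinee can solve an item only by mastering all of them, and the responses are perturbed by slipping and guessing. Some skills are learned before others, so practitioners often impose an attribute hierarchy (Leighton et al., 2004; Templin and Bradshaw, 2014). The result is a hierarchical latent attribute model.

Both the $Q$-matrix and the hierarchy may have to be learned from data (Ma et al., 2023), and it is then necessary to know which designs are identifiable. Without a hierarchy, Gu and Xu (2021) settled the question. The $Q$-matrix must contain an identity matrix, measure each attribute three times, and have distinct columns outside the identity matrix. Gu and Xu (2023) proved that analogous Conditions A, B and C are sufficient under any hierarchy. They also showed that B and C can be relaxed greatly when $Q$ is known. For the "unstructured" hierarchy of Leighton et al. (2004), in which one attribute precedes all the others, C can then be dropped and $K+2$ items suffice.

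For unknown $Q$, the necessity of B and C was left open. Later work gives sufficient conditions for testing a hierarchy under a given $Q$ (Ma and Xu, 2022). Lin and Xu (2026) give an exact criterion for noiseless Boolean factor models, and sufficient conditions for the DINA model that need no single-attribute items. To our knowledge, none of these results limits how far Condition C can be relaxed under a hierarchy.

This paper provides such limits. Their source is a construction in which a competing model saves attributes by merging repeated columns and spends them on absorbing the prerequisite relations. We obtain three results.

1. Under any hierarchy, $n$ leaves with the same prerequisites force about $\log_2 n$ additional items. For the unstructured hierarchy, Conditions A–C are within two items of optimal for all large $K$, and exactly one item from optimal for almost all $K$.
2. For that hierarchy, one repeated column is harmless for each item that measures only the common prerequisite. One further repetition can destroy identifiability.
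3. For that hierarchy, deciding identifiability is coNP-hard even when A and B hold. Unless P = NP, Conditions A–C cannot be refined into a necessary and sufficient condition that is checkable in polynomial time.

Section 2 sets up the model. Sections 3, 4 and 5 present the construction and its consequences, and Section 6 discusses their scope. The proofs are in the Supplement that follows the references.

## 2. Model Setup and Examples

Write $[m]=\{1,\dots,m\}$. A hierarchy $\mathcal E$ is a strict partial order on $[K]$, where $k\to\ell$ means that $k$ is a direct or indirect prerequisite of $\ell$. A pattern $\alpha\in\{0,1\}^K$ is *permissible* if $\alpha_k\ge\alpha_\ell$ whenever $k\to\ell$. Its proportion $p_\alpha$ is positive exactly when it is permissible.

Let $Q$ be a binary $J\times K$ matrix without zero rows. The ideal response of $\alpha$ to item $j$ is $\Gamma_{j,\alpha}=\prod_k\alpha_k^{q_{jk}}$. Given $\alpha$, the $J$ responses are independent. Item $j$ is answered correctly with probability $\theta_j^+$ if $\Gamma_{j,\alpha}=1$, and with probability $\theta_j^-<\theta_j^+$ otherwise.

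If $q_{j\ell}=1$ and $k\to\ell$, the entry $q_{jk}$ does not affect the model. Setting all such entries to one gives the *densified* matrix $\mathcal D(Q)$, and setting them to zero gives the *sparsified* matrix $\mathcal S(Q)$. The conditions of Gu and Xu (2023) are as follows.

- **A.** Some $K$ rows of $\mathcal S(Q)$ form $I_K$. We number these items $1,\dots,K$, so that item $k$ belongs to attribute $k$, and write $Q^\star$ for the other rows of $Q$.
- **B.** Each column of $\mathcal S(Q)$ has at least three ones.
- **C.** The columns of $\mathcal D(Q^\star)$ are distinct.

They show that Condition A, or *completeness*, is needed to identify $p$. We assume it throughout.

**Definition 1.** A *competitor* is an HLAM $(\bar Q,\bar{\mathcal E},\bar\theta^+,\bar\theta^-,\bar p)$ with $K$ attributes and the same response distribution as the true model. The design $(Q,\mathcal E)$ is *identifiable* if, for all $(\theta^+,\theta^-,p)$, every competitor has the true item parameters and the true distribution of the ideal response vector.

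This is identifiability of $(\Gamma,\theta^+,\theta^-,p)$ up to the labels of the latent classes. Theorem 1 of Gu and Xu (2023) states that A, B and C imply it.

A *leaf* is an attribute that has a prerequisite and is not itself one. A *sibling set* $L$ is a set of $n$ leaves with the same set $D$ of prerequisites. For $k\in L$ and $Y\subseteq L$, put
$$W_k=\{j>K:q_{jk}=1\},\qquad W(Y)=\bigcup_{k\in Y}W_k,\qquad X=W(L).$$
Let $R$ be the set of items outside $L\cup X$ whose row of $\mathcal S(Q)$ has a one in a column of $D$. Then $R\cap[K]=D$.

Two members of $L$ are *twins* if they have the same set $W_k$. The number of repeated columns is
$$d=n-\#\{\text{twin classes in }L\}.$$
Condition C requires $d=0$.

**Example 1.** The *unstructured hierarchy* has one root, which is the only prerequisite of the other $n=K-1$ attributes. We then take $L$ to be the set of all leaves, so $R$ consists of the items that require only the root. With $\rho=|R|$ we have $J=n+\rho+|X|$. Condition B says that $\rho\ge3$ and all $|W_k|\ge2$. Given B, Condition C says that $d=0$.

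If the densified matrix is known, the design with $\rho=2$ and a single further item requiring every attribute is identifiable (Gu and Xu, 2023, Corollary 1). It has $K+2$ items.

## 3. Repeated Columns under an Arbitrary Hierarchy: A Lower Bound on the Test Length

We first describe the combinatorial data from which a competitor is built.

**Definition 2.** A *merging scheme* for a sibling set $L$ consists of:

1. disjoint nonempty *blocks* $N_1,\dots,N_t$, each contained in a twin class, with union $N$;
2. sets $O\subseteq L\setminus N$ and $X_0\subseteq X$ such that each $W(N_i)$ equals $W(O')\cup X'$ for some $O'\subseteq O$ and $X'\subseteq X_0$;
3. distinct *hosts* $z(k)\in L\setminus(N\cup O)$, one for each $k\in N$, with $W_{z(k)}\supseteq W_k$.

**Proposition 1.** *Fix a merging scheme and any item parameters with $0<\theta_j^-<\theta_j^+<1$. For some $p$, the response distribution is also that of a DINA model with different item parameters, no hierarchy, positive proportions, and*
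$$\bar K=K-(|N|-t)+|O|+|X_0|+|R|-|D|+1 \tag{3.1}$$
*attributes. In particular, the design is not identifiable if $\bar K\le K$.*

The competitor uses one attribute for each block, which saves $|N|-t$ attributes. The remaining terms in (3.1) are the cost of making its proportions nonnegative.

**Example 2.** Take the unstructured hierarchy with $K=2v+1$ and $\rho=3$, and let $X$ consist of two items that require every attribute. Conditions A and B hold, and the design is identifiable when its densified matrix is known. Use $v$ leaves as one block and the other $v$ as hosts, with $O=\varnothing$ and $X_0=X$. Then $\bar K=v+7$. So for suitable $p$ and large $K$, about half as many attributes reproduce the response distribution exactly.

A design with many repeated columns always admits a scheme with $\bar K\le K$. This gives our first lower bound.

**Theorem 1.** *Let $(Q,\mathcal E)$ be identifiable, and let $L$ be a sibling set of size $n$. Let $w$ be the largest number of pairwise incomparable sets among the $W_k$. Let $h$ be the largest number of attributes on a chain in $D$, and put $u=J-K-h$. Then*
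$$d\le 2w+4(J-K),\qquad n\le 2^u+2\binom{u}{\lfloor u/2\rfloor}+4(J-K). \tag{3.2}$$
*Consequently $J\ge K+h+\log_2n-o(1)$ as $n/h\to\infty$.*

**Remark 1.** Without a hierarchy, a single pair of twins destroys identifiability, through a small change in two guessing parameters (Gu and Xu, 2019). A common prerequisite rules out that change, and Theorem 2 below shows that a few twins are then harmless. The competitors behind Theorem 1 have a different $Q$-matrix, and they exist only when the savings from the twins exceed the cost in (3.1).

## 4. The Unstructured Hierarchy: How Far Conditions B and C Can Be Relaxed

We now show that Theorem 1 is sharp. In the setting of Example 1, consider the following conditions.

- **B′.** $\rho\ge2$, and $|W_k|\ge2$ for every leaf $k$.
- **C′.** $d\le\rho$.
- **C″.** Each twin class has at most two members, and no $W_k$ properly contains another.

**Theorem 2.** *Consider the unstructured hierarchy with $K\ge3$.*

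*(a) Condition B′ is necessary for identifiability.*

*(b) Condition B′ together with either C′ or C″ is sufficient.*

*(c) For every $\rho\ge2$, some design with $d=\rho+1$ satisfies B′ and is not identifiable.*

Thus the threshold in C′ is exact. Part (b) also shows that neither term in the bound on $d$ in (3.2) can be removed. Under C′, $d$ can be of order $J-K$ while $w=1$. Under C″, $d$ can equal $w$ while $w$ is exponential in $J-K$.

Let $J^*(K)$ be the least number of items in an identifiable design for the unstructured hierarchy. Let $J_{ABC}(K)$ be the least number in a design that satisfies A, B and C.

**Corollary 1.** *For all large $K$, $J_{ABC}(K)-2\le J^*(K)\le J_{ABC}(K)-1$. For all $K$ outside a set of natural density zero,*
$$J^*(K)=K+1+\lceil\log_2K\rceil=J_{ABC}(K)-1.$$

**Remark 2.** The obstruction is global. Under B′ alone, no competitor has item parameters that are close to the true ones without being equal to them (see the end of Section S3). Condition B′ can be met with $K+3$ items, so no local analysis can detect the logarithmic term in Corollary 1.

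## 5. Checking Identifiability: A Computational Lower Bound

Theorems 1 and 2 leave a range of designs undecided. The next result shows that, unless P = NP, no efficient criterion decides all of them.

**Theorem 3.** *It is coNP-hard to decide whether a given $Q$ is identifiable under the unstructured hierarchy. This remains true when $Q$ contains $I_K$, Condition B holds, and no column of $\mathcal D(Q^\star)$ occurs more than twice.*

Under the empty hierarchy the same question is answered by checking A, B and C. A single common prerequisite therefore turns an easy problem into a hard one.

**Remark 3.** Finding the fewest sets whose unions include a given family is the set basis problem, which Stockmeyer (1975) proved NP-complete by a reduction from vertex cover. We also reduce from vertex cover, but Theorem 3 does not follow from his result. Under Condition A the noiseless problem is trivial, because the ideal responses determine $\mathcal D(Q)$ up to the order of its columns. The difficulty comes from the unknown item parameters.

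## 6. Discussion

For the unstructured hierarchy, the short tests available with a known $Q$-matrix do not survive when $Q$ must be learned. The sufficient conditions of Gu and Xu (2023) are then optimal up to one or two items, and the exact boundary of identifiability is computationally intractable.

Our results concern the strict notion of identifiability used in that paper. The proportions in the counterexamples are specially chosen, and a competitor is not required to be complete. We make no claim about generic identifiability or about restricted classes of competitors. Theorem 1 holds for every hierarchy, but we have matched it only for the unstructured one. We also do not know whether the problem in Theorem 3 belongs to coNP.

---

# Supplement

## S1. Preliminaries

We represent latent classes by sets of items, as in knowledge space theory (Heller et al., 2015). The *failure set* of $\alpha$ is $U=\{j:\Gamma_{j,\alpha}=0\}$. If $S_k$ is the support of column $k$ of $\mathcal D(Q)$, then $U=\bigcup_{k:\alpha_k=0}S_k$. By Condition A, choosing $p$ amounts to choosing a law $P$ for $U$ whose support is the family of all unions of the $S_k$. The empty union is always included.

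For a competitor, we call the supports of the $K$ columns of $\bar Q$ its *generators*. Its law $\bar P$ of the failure set is supported on unions of generators. The *trace* of a generator $G$ on $I\subseteq[J]$ is $G\cap I$. A subset of $I$ is *attainable on $I$* if it is a union of traces. An attainable singleton is itself a trace.

Put
$$a_j=\frac{\theta_j^--\bar\theta_j^-}{\bar\theta_j^+-\bar\theta_j^-},\qquad b_j=\frac{\bar\theta_j^+-\theta_j^+}{\bar\theta_j^+-\bar\theta_j^-}.$$
Then $a_j+b_j<1$, and all sufficiently small pairs $(a_j,b_j)$ arise from valid item parameters. Define commuting invertible linear maps on signed measures by
$$M_j\delta_U=\begin{cases}(1-a_j)\delta_U+a_j\delta_{U\setminus\{j\}},&j\in U,\\ (1-b_j)\delta_U+b_j\delta_{U\cup\{j\}},&j\notin U.\end{cases}$$
Write $M_I=\prod_{j\in I}M_j$ and $M=M_{[J]}$.

Let $\Omega$ be an event determined by $U\setminus I$. The *slice on $I$ given $\Omega$* is the signed measure obtained by applying $M_I$ to $F\mapsto P(U\cap I=F,\ \Omega)$. The next lemma is a set-theoretic form of the $T$-matrix transformation of Xu (2017).

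**Lemma 1.**

*(a) The two response distributions agree if and only if $\bar P=MP$. In that case $a_j<1$ and $b_j<1$ for all $j$.*

*(b) For a competitor, every set with nonzero mass in a slice on $I$ is attainable on $I$.*

*(c) A law whose support is the family of all unions of $\bar K$ sets is the failure-set law of a DINA model with no hierarchy and positive proportions. The number of attributes can be any integer at least $\bar K$.*

*Proof.* (a) The response distribution is $(\bigotimes_jC_j)P$, where the invertible $2\times2$ matrix $C_j$ has the Bernoulli laws with means $\theta_j^-$ and $\theta_j^+$ as columns. The definitions give $C_j=\bar C_jM_j$, which proves the equivalence. Since $0<P(j\in U)<1$, the probability $\bar P(j\in U)$ lies strictly between $b_j$ and the larger number $1-a_j$. Hence $b_j<1$ and $1-a_j>0$.

(b) We have $M_IP=M_{[J]\setminus I}^{-1}\bar P$, and the map on the right does not change $U\cap I$. So $M_IP$ vanishes on every $U$ for which $U\cap I$ is not attainable. Now sum over $\Omega$.

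(c) Use the sets as columns, repeating some if necessary. Divide the mass of each union equally among the patterns that produce it. ∎

By (a), a design is identifiable exactly when every competitor has $a_j=b_j=0$ for all $j$.

## S2. Proofs of the Results in Section 3

### Proof of Proposition 1

Let $\mathcal T$ be the family of unions of the sets $S_k$ with $k\notin L\cup D$. Its members are disjoint from $L$. The true failure sets are of two types.

- Patterns that possess all of $D$ give the sets $Y\cup W(Y)\cup T$, with $Y\subseteq L$ and $T\in\mathcal T$.
- Every other pattern lacks all of $L$ and gives a set of the form $L\cup X\cup R'\cup T$, with $R'\subseteq R$ and $T\in\mathcal T$. Indeed, an item fails exactly when an attribute in its sparsified row is lacking.

**Step 1: the generators.** Put $Z=L\setminus(N\cup O)$. Let $\mathcal F$ be the family of unions of the following subsets of $L$:
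$$N_i\ \ (i\le t),\qquad \{k,z(k)\}\ \ (k\in N),\qquad \{\ell\}\ \ (\ell\in L\setminus(N\cup z(N))),\qquad Z. \tag{S.1}$$
As generators take

- $F\cup W(F)$, for the $t+n-|N|+1$ sets $F$ in (S.1);
- $W_\ell$, for $\ell\in O$;
- $\{j\}$, for $j\in X_0\cup R$;
- $S_k$, for the $K-n-|D|$ attributes $k\notin L\cup D$.

Their number is (3.1). Their unions form the family
$$\mathcal U=\{F\cup W(F)\cup W(O')\cup X'\cup T:\ F\in\mathcal F,\ O'\subseteq O,\ X'\subseteq X_0\cup R,\ T\in\mathcal T\}.$$
Call $|U\cap(L\setminus O)|$ the *level* of a set $U$.

**Step 2: the item parameters.** Set
$$\bar\theta_k^-=\tfrac12(\theta_k^-+\theta_k^+)\ \ (k\in N),\qquad \bar\theta_\ell^-=\tfrac12\theta_\ell^-\ \ (\ell\in O),\qquad \bar\theta_j^+=\tfrac12(1+\theta_j^+)\ \ (j\in X_0\cup R),$$
and leave the other parameters unchanged. For $k\in N$ we get $(a_k,b_k)=(-1,0)$, so $M_k$ inverts the operation of deleting $k$ with probability $1/2$.

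Write $M=M_+M_N$. The map $M_+$ is a Markov kernel. It independently deletes each member of $O$ and inserts each member of $X_0\cup R$, with probabilities in $(0,1)$. It preserves levels. It also preserves $\mathcal U$, because $\{\ell\}$ is the only set in (S.1) that contains a given $\ell\in O$.

**Step 3: the true proportions.** For $F\in\mathcal F$, form $Y$ by deleting each member of $F\cap N$ from $F$ independently with probability $1/2$. Let $P_{F,T}$ be the law of $Y\cup W(Y)\cup T$. Let $\nu$ be the counting measure on the failure sets of the second type. Up to normalization, define
$$P=\sum_{F\in\mathcal F}\sum_{T\in\mathcal T}\varepsilon^{|F\setminus O|}P_{F,T}+\varepsilon^{n+1}\nu. \tag{S.2}$$
Every $Y\subseteq L$ can arise from $F=Y\cup N\in\mathcal F$. So $P$ is positive on exactly the true failure sets.

**Step 4: $MP$ is supported on $\mathcal U$.** Fix $F$ and $T$. Call a block *loose* if it meets $F$ and none of its hosts is in $F$. By (S.1), loose blocks are contained in $F$, and removing any of them from $F$ leaves a member of $\mathcal F$. Let $F_0$ be $F$ with all loose blocks removed.

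Every block that meets $F_0$ has a host in $F_0$, and hosts are never deleted. Hence $W(Y\cap F_0)=W(F_0)$ whatever the deletions, and $M_N$ simply undoes the deletions in $F_0$.

A loose block contributes the random set $(Y\cap N_i)\cup W(N_i)$, except that it contributes $\varnothing$ in place of $W(N_i)$ when all its members are deleted. Therefore, with the product $\delta_U\delta_V=\delta_{U\cup V}$,
$$M_NP_{F,T}=\delta_{F_0\cup W(F_0)\cup T}\prod_{N_i\text{ loose}}\Big[\delta_{N_i\cup W(N_i)}+2^{-|N_i|}\big(\delta_\varnothing-\delta_{W(N_i)}\big)\Big]. \tag{S.3}$$
This is $\delta_{F\cup W(F)\cup T}$ plus a signed measure on sets of level less than $|F\setminus O|$. All these sets lie in $\mathcal U$, by part 2 of Definition 2.

The measure $M\nu$ is supported on sets $F\cup X\cup R'\cup T$ with $Z\subseteq F\subseteq L$ and $R'\subseteq R$. Since $Z$ contains all hosts, such an $F$ lies in $\mathcal F$, and $X=W(Z)\cup W(O)$. These sets therefore lie in $\mathcal U$ too.

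**Step 5: positivity.** Let $U=F'\cup W(F')\cup W(O')\cup X'\cup T'\in\mathcal U$ have level $\lambda\le n$. By (S.2) and (S.3),
$$(MP)(U)=\varepsilon^\lambda\sum_{F:\,|F\setminus O|=\lambda}\ \sum_T\big(M_+\delta_{F\cup W(F)\cup T}\big)(U)+O(\varepsilon^{\lambda+1}).$$
All terms in the sum are nonnegative, and the term with $F=F'\cup O'$ and $T=T'$ is positive. For small $\varepsilon$, the measure $MP$ is thus positive on $\mathcal U$ and zero elsewhere. Since $M$ preserves total mass, Lemma 1(a) and (c) complete the proof. ∎

The next lemma adapts an argument of Xu and Zhang (2016).

**Lemma 2.** *In an identifiable design, each column of $\mathcal S(Q)$ has at least two ones.*

*Proof.* If column $k$ has a single one, then $S_k\setminus\{k\}=\bigcup_{\ell:k\to\ell}S_\ell$. Take $a_k$ and $b_k$ small and positive, and change no other item. The support of $MP$ is then the family of unions of the $K$ sets $\{k\}$ and $S_\ell\setminus\{k\}$, $\ell\ne k$. Apply Lemma 1(c). ∎

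### Proof of Theorem 1

A twin class of size $c$ contains at least $(c-1)/2$ disjoint pairs. So $L$ contains at least $d/2$ disjoint pairs of twins. By the theorem of Dilworth (1950), the distinct sets $W_k$ can be partitioned into $w$ chains.

If a chain carries $\pi$ pairs, order them by inclusion of their sets $W_k$. Use the lowest $\lfloor\pi/2\rfloor$ pairs as blocks and the members of the highest $\lfloor\pi/2\rfloor$ pairs as hosts. With $O=\varnothing$ and $X_0=X$, this gives a merging scheme with
$$|N|-t=t\ge d/4-w/2.$$
The sets $X$ and $R\setminus D$ are disjoint subsets of $[J]\setminus[K]$, so (3.1) gives $\bar K\le K-t+(J-K)+1$. Identifiability forces $t\le J-K$, which proves the first inequality in (3.2).

By Lemma 2, each attribute on a longest chain in $D$ appears in the sparsified row of some item $j>K$. A sparsified row never contains two comparable attributes, so these $h$ items are distinct and lie outside $X$. Hence $|X|\le u$. There are therefore at most $2^u$ twin classes, and $w\le\binom u{\lfloor u/2\rfloor}$ by the theorem of Sperner (1928). This proves the second inequality.

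For the last claim we may assume $J-K\le h+\log_2n=o(n)$. Then (3.2) gives $u\to\infty$ and $n\le(1+o(1))2^u$. ∎

## S3. Proofs of the Results in Section 4

From now on the hierarchy is unstructured and $K=n+1\ge3$. The true failure sets are $[J]$, with mass $p_0>0$, and the sets $Y\cup W(Y)$ for $Y\subseteq L$, with masses $\mu(Y)>0$. For a competitor, put
$$L^*=\{k\in L:a_k\ne0\},\qquad Z=L\setminus L^*.$$

**Lemma 3.** *Under B′, every competitor has the following properties.*

*(a) If $|I\cap X|\le1$, $j\in I$ and $b_j\ne0$, then $\{j\}$ is a trace on $I$.*

*(b) For each $k\in L^*$, $\{k\}$ is a trace on $L^*$. Each member of $Z$ lies in a generator disjoint from $L^*$.*

*(c) For each $k\in L$ there is a generator $H_k$ with*
$$k\in H_k\cap L\subseteq\{k\}\cup\{\ell\in L:a_\ell<0,\ W_\ell\subseteq W_k\}.$$

*(d) If $a_k<0$ for some $k\in L$, then each $r\in R$ has a generator $H_r$ with trace $\{r\}$ on $R\cup L$. In particular, fewer than $n$ generators meet $L$.*

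*Proof.* (a) Each $W_k$ meets $X\setminus I$, so the only true failure set that avoids $X\setminus I$ is $\varnothing$. In the slice given this event, $\{j\}$ has mass $b_j\prod_{i\in I\setminus\{j\}}(1-b_i)\ne0$.

(b) The slice on $L$ given $R\subseteq U$ is $p_0M_L\delta_L$. It is nonzero on every set between $Z$ and $L$. So $Z$ and the sets $Z\cup\{k\}$ are attainable on $L$.

(c) If $b_k\neq0$, use (a). Otherwise let $I=L\setminus\{\ell\ne k:a_\ell<0,\ W_\ell\subseteq W_k\}$, and take the slice on $I$ given that $U$ avoids $R\cup(X\setminus W_k)$. The mass of $\{k\}$ is a sum over the sets $Y$ with $W(Y)\subseteq W_k$. Terms with $k\notin Y$ vanish because $b_k=0$. The others are nonnegative because $a_\ell\ge0$ for $\ell\in(Y\cap I)\setminus\{k\}$, and the term $Y=\{k\}$ is positive. So $\{k\}$ is a trace on $I$.

(d) If $b_r=0$, then $\bar P(r\in U,\ k\notin U)=p_0(1-a_r)a_k<0$, which is impossible. So $b_r\ne0$, and (a) applies. At most $n+1-\rho<n$ generators remain. ∎

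Say that a twin class $\mathcal C$ *leads* a generator $G$ if $G$ meets $\mathcal C$ and $W(G\cap L)=W(\mathcal C)$. A generator is led by at most one class, and the class of $k$ leads $H_k$. This observation plays the role of the triangular form in the proofs of Gu and Xu (2021, 2023).

**Lemma 4.** *Under B′, a competitor with $a_k\ge0$ for all $k\in L$ has $a_j=b_j=0$ for all $j$.*

*Proof.* Fix distinct $r,r'\in R$, and put $I=L\cup\{r\}$. Unless stated otherwise, slices are taken given $r'\notin U$.

For each $k\in L$, some generator $G_k$ has trace $\{k\}$ on $I$. This follows from Lemma 3(a) if $b_k\ne0$. If $b_k=0$, the mass of $\{k\}$ in the slice on $I$ is a sum of nonnegative terms, and the term $Y=\{k\}$ is positive. Also, some generator contains $r$, because the slice on $\{r\}$ given $r'\in U$ has mass $p_0(1-a_r)\ne0$ at $\{r\}$.

These are all $n+1$ generators, and each meets $I$. So for $j\notin I$, the set $\{j\}$ is not attainable on $I\cup\{j\}$, and $b_j=0$ by Lemma 3(a). Exchanging $r$ and $r'$ gives $b_r=0$ as well.

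Let $k\in L$ and $e\in W_k$. In the slice on $I\cup\{e\}$, the mass of $\{e\}$ must vanish:
$$(1-a_e)\sum_{Y:\,e\in W(Y)}\mu(Y)\prod_{\ell\in Y}a_\ell\prod_{\ell\in L\setminus Y}(1-b_\ell)=0.$$
All terms are nonnegative, so the term $Y=\{k\}$ gives $a_k=0$. This holds for every leaf.

With $c=\prod_{\ell\in L\setminus\{k\}}(1-b_\ell)>0$, the sets $\{k,e\}$ and $\{k\}$ now have masses
$$c\,\mu(\{k\})(1-a_e)\qquad\text{and}\qquad c\,\big[\mu(\varnothing)b_k+\mu(\{k\})a_e\big]$$
in the same slice. The first is positive, so $e\in G_k$. Hence $\{k\}$ is not attainable on $I\cup\{e\}$. Lemma 3(a) gives $b_k=0$, and the second mass then gives $a_e=0$.

Only the numbers $a_j$ with $j\in R$ remain, and
$$\bar P=\sum_Y\mu(Y)\delta_{Y\cup W(Y)}+p_0M_R\delta_{[J]}.$$
Since $n\ge2$, the set $\{k\}\cup W_k$ has positive mass, and so it equals $G_k$. If $a_r\ne0$, then $[J]\setminus\{r\}$ has nonzero mass and must be a union of the $G_k$. But it contains $r'$, and no $G_k$ does. Hence $a_r=0$, and $r$ was arbitrary. ∎

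### Proof of Theorem 2

**Part (a).** Lemma 2 gives $\rho\ge2$ and $W_k\ne\varnothing$. Suppose $W_k=\{e\}$. Let $P$ be uniform, take $a_k=\eta$ and $b_e=-\eta$ with $\eta>0$ small, and change nothing else.

For a true failure set $U$ without $e$, the set $U\cup\{e\}$ receives opposite masses from $U$ and from $U\cup\{k,e\}$. The only new set in the support of $MP$ is therefore $[J]\setminus\{k\}$. So $MP$ is a law whose support is the family of unions of the $K$ sets $[J]\setminus\{k\}$ and $S_\ell$, $\ell\in L$. By Lemma 1(c), the design is not identifiable.

**Part (b).** By Lemma 4, it suffices to rule out a competitor with $a_k<0$ for some leaf $k$. By Lemma 3(d), fewer than $n$ generators of such a competitor meet $L$.

Suppose first that C″ holds. For each class $\mathcal C\not\subseteq L^*$, take the generators $H_k$ with $k\in\mathcal C$. Their traces on $L$ lie in $\mathcal C$. They are distinct, because $|\mathcal C|\le2$ and a member $z$ of $Z$ lies in $H_k$ only if $k=z$. For each $k$ in a class contained in $L^*$, take a generator with trace $\{k\}$ on $L^*$. We have found $n$ distinct generators that meet $L$, a contradiction.

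Suppose now that C′ holds. We argue in three steps.

*Step 1: listing the generators.* Some generator $G_*$ is disjoint from $L^*$ and contains at least two members of $Z$. Otherwise Lemma 3(b) would give $|Z|+|L^*|=n$ distinct generators that meet $L$.

For each twin class $\mathcal C$, choose one $k\in\mathcal C$ and put $H_{\mathcal C}=H_k$. These $n-d$ generators are distinct, since different classes lead them. They differ from $G_*$, since each contains at most one member of $Z$. Together with $G_*$ and the $H_r$, they make $n-d+1+\rho\ge K$ distinct generators. So there are no others.

*Step 2: for $e\in X$, the set $\{e\}$ is not attainable on $L\cup\{e\}$.* The proof of Lemma 3(d) gives $b_r\ne0$ for each $r\in R$. By Lemma 3(a), some generator has trace $\{r\}$ on $R\cup L\cup\{e\}$, and by Step 1 it is $H_r$. Thus no generator disjoint from $L$ contains $e$, which proves the claim. Lemma 3(a) now gives $b_e=0$.

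*Step 3: a minimal class.* Choose $k\in L^*$ with $W_k$ minimal under inclusion among the members of $L^*$. Let $\mathcal C$ be its class, put $\mathcal C^*=\mathcal C\cap L^*$, and fix $e\in W_k$. Let $\mu'$ be the measure on subsets of $\mathcal C^*$ that equals $\mu$ on nonempty sets and vanishes at $\varnothing$.

Take the slice on $L\cup\{e\}$ given that $U$ avoids $R\cup(X\setminus W_k)$. For $F\subseteq\mathcal C^*$, the mass of $F\cup\{e\}$ is a sum over the sets $Y$ with $W(Y)\subseteq W_k$. The term $Y=\varnothing$ vanishes because $b_e=0$. Terms with $Y\not\subseteq\mathcal C^*$ vanish because, by minimality, $a_\ell=0$ for $\ell\in Y\setminus\mathcal C^*$. The mass is therefore
$$(1-a_e)\prod_{\ell\in L\setminus\mathcal C^*}(1-b_\ell)\cdot(M_{\mathcal C^*}\mu')(F).$$
If it is nonzero, then $F\neq\varnothing$ by Step 2. Moreover $F=H_{\mathcal C}\cap L$, since by Step 1 no other generator has a nonempty trace on $L$ inside $\mathcal C^*$. So $M_{\mathcal C^*}\mu'$ is a multiple of a point mass at a nonempty set.

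If $\mathcal C^*=\{k\}$, this contradicts $(M_k\mu')(\varnothing)=a_k\mu(\{k\})\ne0$. Otherwise choose $\ell\in\mathcal C^*\setminus\{k\}$. Applying $M_{\mathcal C^*}^{-1}$ shows that $\mu'$ is a product measure, so
$$0=\mu'(\varnothing)\,\mu'(\{k,\ell\})=\mu'(\{k\})\,\mu'(\{\ell\})>0.$$
This contradiction proves (b).

**Part (c).** Let $L$ consist of a twin class $N\cup\{\ell\}$, with $|N|=\rho+1$ and $|W_\ell|=2$, and of $\rho+1$ hosts whose sets $W_z$ are distinct and properly contain $W_\ell$. Then B′ holds and $d=\rho+1$. The scheme with the single block $N$, $O=\{\ell\}$ and $X_0=\varnothing$ has $\bar K=K+1$. We change the weights in (S.2) so that the generator $W_\ell$ is not needed.

Here $\mathcal T=\{\varnothing\}$. Give weight $2^{-|N|}/a_\ell$ to $F=\{\ell\}$ and weight $1$ to every other $F\in\mathcal F$. The right side of (S.3) equals $\delta_{F\cup W(F)}$ unless $F=N$, because $W(F_0)\supseteq W_\ell$ whenever $F_0\ne\varnothing$. For $F=N$ it has the single negative term $-2^{-|N|}\delta_{W_\ell}$. After $M_\ell$ is applied, this term is cancelled exactly by the contribution of $F=\{\ell\}$.

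So the image under $M$ of the reweighted sum is positive on the sets $F\cup W(F)\cup R'$, with $F\in\mathcal F$ and $R'\subseteq R$, and zero elsewhere. The term $\varepsilon^{n+1}M\nu$ is supported on these sets and does not affect positivity for small $\varepsilon$. They are the unions of the $K$ generators other than $W_\ell$, and Lemma 1(c) applies. ∎

### Proof of Corollary 1

A set of $m$ items has $2^m-m-1$ subsets of size at least two. Hence
$$J_{ABC}(K)=K+2+\min\{m:K\le2^m-m\}.$$
By Theorem 2(b), one of the three items in $R$ can be removed, so $J^*\le J_{ABC}-1$.

With $u=J^*-K-1$, Theorem 1 gives $K\le f(u)$, where $f(u)=2^u+2\binom u{\lfloor u/2\rfloor}+4u+5$. For large $u$ we have $f(u)\le2^{u+1}-(u+1)$, and so $J_{ABC}\le J^*+2$.

If $f(m-1)<K\le2^m-m$, the two bounds give $J^*=K+1+m=J_{ABC}-1$, and $m=\lceil\log_2K\rceil$. This range omits only $O(2^m/\sqrt m)$ integers of $(2^{m-1},2^m]$, so the exceptions have density zero. ∎

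**Proof of the claim in Remark 2.** By Lemmas 4 and 3(d), a competitor with different item parameters has fewer than $n$ generators that meet $L$. So $\bar P(U\cap L=\{k\})=0$ for some leaf $k$, whereas $P(U\cap L=\{k\})>0$. Since $MP\to P$ as $(\bar\theta^+,\bar\theta^-)\to(\theta^+,\theta^-)$, this cannot happen near the true parameters. ∎

## S4. Proof of Theorem 3

Deciding whether a simple graph $\mathcal G_0$ has a vertex cover of size at most $\kappa$ is NP-complete (Karp, 1972). Isolated vertices can be deleted. A vertex of degree one can be deleted together with its neighbor if $\kappa$ is reduced by one. So we may assume that $\mathcal G_0$ has minimum degree at least two, that it has $s\ge11$ vertices, and that $0\le\kappa<s$.

Let $\mathcal G$ consist of $s+3$ disjoint copies of $\mathcal G_0$, and put $d=(s+3)(\kappa+1)$. Then $d\le s(s+3)\le\binom s3$. The vertex cover number $\tau$ of $\mathcal G$ satisfies $\tau\le d-s-3$ in a yes-instance and $\tau\ge d$ in a no-instance.

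**The design.** The items of $X$ come in *types*, and each $W_k$ is a union of types. There is one type for each edge of $\mathcal G$, there are $s$ *tag* types, and there are $2d$ *private* types. The leaves are as follows.

| Leaves | Types in $W_k$ |
|---|---|
| one for each vertex of $\mathcal G$ | the edges at that vertex |
| one for each tag | that tag |
| $d$ pairs of twins | all edges and three tags, with a different triple for each pair |
| $2d$ hosts | all edges, all tags, and the host's own private type |

Each type has $2K+2$ items, and $\rho=3$. We output the sparsified matrix, which can be built in polynomial time. It contains $I_K$ and satisfies B, and its only repeated columns are those of the $d$ pairs.

**Yes-instances are not identifiable.** Use the pairs as blocks, assign them the hosts, and take $X_0=\varnothing$. Let $O$ consist of the tag leaves and the leaves of a minimum vertex cover. This is a merging scheme with $\bar K=K-d+(\tau+s)+3\le K$, and Proposition 1 applies.

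**No-instances are identifiable.** By Lemma 4, it suffices to rule out a competitor with $a_k<0$ for some leaf. Such a competitor has the three generators $H_r$, and fewer than $n$ generators that meet $L$.

*Step 1: some pair is merged.* Each class leads a generator, so some pair $\mathcal C=\{k,\ell\}$ leads exactly one. Then $H_k=H_\ell\supseteq\mathcal C$, and Lemma 3(c) gives $a_k<0$ and $a_\ell<0$. Also $b_k=b_\ell=0$, since otherwise Lemma 3(a) would give a second generator led by $\mathcal C$.

*Step 2: each type has an item $e$ with $a_e=b_e=0$.* Set aside one item $e_0$ of the type, and let $I$ be the other $2K+1$. The slice on $I$ given $e_0\notin U$ shows that $\{e\}$ is a trace on $I$ whenever $b_e\ne0$. So at most $K$ items of $I$ have $b_e\neq0$.

Let $I'=\{e\in I:a_e\ne0\}$. The slice on $I'$ given $e_0\in U$ shows that every singleton in $I'$ is a trace on $I'$, so $|I'|\le K$. Some item of $I$ is therefore unchanged. Let $X^\circ$ contain one unchanged item of each type.

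*Step 3: the vertices in $L^*$ cover $\mathcal G$.* Suppose that an edge $xy$ has $a_x=a_y=0$. For $F\subseteq\mathcal C$, let $\pi(F)$ and $\bar\pi(F)$ be the probabilities, under $P$ and $\bar P$, of the event
$$U\cap X^\circ=W(\mathcal C)\cap X^\circ,\qquad x,y\notin U,\qquad U\cap\mathcal C=F.$$
Then $\bar\pi=(1-b_x)(1-b_y)M_{\mathcal C}\pi$, so $M_{\mathcal C}\pi\ge0$.

A true failure set in this event has $W(Y)=W(\mathcal C)$. So $Y$ contains no host and no member of another pair. Since $W(Y)$ includes the edge $xy$ and $x,y\notin Y$, the set $Y$ meets $\mathcal C$. Thus $\pi(\varnothing)=0$, while $\pi(\{k\})\ge\mu(\{k\})>0$.

Put $\beta=\pi(\{\ell\})+a_k\pi(\mathcal C)$. Then
$$(M_{\mathcal C}\pi)(\{\ell\})=(1-a_\ell)\beta,\qquad (M_{\mathcal C}\pi)(\varnothing)=a_k\pi(\{k\})+a_\ell\beta.$$
The first identity gives $\beta\ge0$. The second quantity is then negative, a contradiction.

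*Step 4: counting generators.* Let $x\in L^*$ be a vertex. Since $\mathcal G$ is simple with minimum degree at least two, the only $Y$ with $W(Y)=W_x$ is $\{x\}$. With $I=R\cup L\cup X^\circ$, it follows that
$$\bar P(U\cap I=W_x\cap X^\circ)=\mu(\{x\})\,a_x\prod_{j\in(R\cup L)\setminus\{x\}}(1-b_j)\ne0.$$
So $W_x\cap X^\circ$ is a union of traces on $I$ of generators that avoid $R\cup L$.

Consider all generators that avoid $R\cup L$ and whose trace on $X^\circ$ lies in $W_x$ for some vertex $x$. By Step 3, they cover all edge items of $X^\circ$. Choosing one such vertex for each of them gives a vertex cover, so there are at least $\tau\ge d$ of them.

Adding the three generators $H_r$ and the $n-d$ or more generators led by twin classes gives at least $n+3>K$ generators. This is a contradiction.

The design is thus identifiable exactly when $\mathcal G_0$ has no vertex cover of size at most $\kappa$. ∎
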